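# SYNCHRONOUS BOLTZMANN MACHINES : ONE TRIPLE INTERACTION CAN MAKE THE GRADIENT EXPONENTIAL

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In a sequential Boltzmann machine [H.S.A.], the derivative of the expected score with respect to a weight is the covariance of the score with a *bounded* local quantity. Equilibrium may be slow to reach, but a few equilibrium samples then give the gradient. The same holds for synchronous machines with pairwise interactions.

For synchronous machines with larger cliques, Azencott [A] obtained instead an *infinite series of delayed correlations*, and expected that a moderate number of delays would often suffice. One may hope that a better rule would replace this series by a bounded statistic. We show that this is impossible in general, and we find the exact temperature condition under which polynomial bounds can be guaranteed.

Consider $N$ binary neurons at temperature 1, and let $\alpha$ be the largest total interaction at a neuron, defined in (2.2). Under Dobrushin's condition $\alpha\le1$, a classical coupling shows that the rule of [A] needs only polynomially many delays and samples, for cliques of any cardinal.

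Now allow $\alpha\le1+N^{-1/10}$. Take a *pairwise* machine, whose equilibrium is reversible and explicit, and add *one clique of three neurons, with weight zero*. We prove the following about the derivative with respect to this weight.

- *It can exceed $\exp(N^c)$*, for an absolute constant $c>0$, when the expected score is the error probability of a single response neuron (Theorem 8.1).
- *Deciding its sign is PSPACE-complete*, for scores given by circuits, even when its modulus is promised to be at least 1 (Theorem 8.2).
- *No other learning rule avoids an exponential cost.* On the first example, every covariance rule that recovers half of the derivative has exponential variance. Every algorithm that must handle an arbitrary score through evaluations needs exponentially many of them, merely to find the sign (Theorem 9.1). These bounds are unconditional, and hold when exact equilibrium samples are free.

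The examples are worst-case constructions and have unbounded degree. In them, the pairwise interactions confine certain population means to a thin tube around a closed curve, which winds exponentially many times over a circle. The triple clique acts as a torque on that circle, and its work accumulates along the curve.

The closest earlier result we know is due to Owen and Horowitz [O.H.] (see also [O.G.H.]). Their nested hysteresis schemes have sensitivity exponential in the number of binding sites. Those schemes break detailed balance, use a hierarchy of separated transition rates, and perturb all the sites. Here the unperturbed chain is reversible, each neuron takes each state with probability bounded below, and only three neurons are perturbed.

Computational thresholds for Gibbs measures, such as [S.S.], lead to NP-hardness, and approximate equilibrium means remain computable with an NP oracle. PSPACE-completeness is known for deterministic majority networks with block-sequential updates [G.M.S.T.]. Younes [Y] represents general Gibbs fields by a different class of synchronous dynamics, which our bounds do not concern.

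Several ideas are borrowed. Reading the first-order departure from equilibrium as work goes back to McLennan [M], and diffusion along a computation path is Bennett's Brownian computer [B]. Quartic potentials were obtained from critical mean-field blocks by Simon and Griffiths [S.G.]. Our chain of squarings is a complex analogue of Nesterov's Chebyshev–Rosenbrock valley. In §7 we combine canonical paths with the Maurey–Pisier rotation.

## 2. SYNCHRONOUS DYNAMICS AND DELAYED CORRELATIONS

Let $S$ be a set of $N\ge2$ neurons with states $\pm1$. For $C\subset S$ put $x^C=\prod_{s\in C}x_s$. A machine has energy $-H$ and local fields $h_s$, where
$$H(x)=\sum_Cw_Cx^C,\qquad h_s(x)=\sum_{C\ni s}w_Cx^{C-s}.$$
The *biases* $w_{\{s\}}$ always lie in $[-1,1]$. The machine is *pairwise* if $w_C=0$ whenever $|C|>2$. The synchronous transition matrix is
$$Q(x,y)=\prod_s\frac{\exp(y_sh_s(x))}{2\cosh h_s(x)},\tag{2.1}$$
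and $M$ is its stationary distribution. Set
$$\alpha=\max_s\sum_{C\ni s}(|C|-1)|w_C|.\tag{2.2}$$
A temperature $T$ divides the weights by $T$, so $\alpha\le1$ is a lower bound on the temperature.

A *score* is a function $\lambda$ of the response units, with values in $[0,1]$, which vanishes at the desired response. The expected score is $\ell=E_M\lambda$. Our examples need no data units.

Write $\partial_C=\partial/\partial w_C$ and
$$u_C(x,y)=\partial_C\log Q(x,y)=\sum_{s\in C}x^{C-s}\big(y_s-\tanh h_s(x)\big).$$
Up to sign, this is the unexpected transition activity of [A]. If $(Y^j)$ is the stationary chain, [A, Theorem 8.21] states that
$$\partial_CE_Mf=\sum_{j\ge1}E\big[f(Y^0)\,u_C(Y^{-j},Y^{-j+1})\big].\tag{2.3}$$
The variables $u_C(Y^{-j},Y^{-j+1})$ are martingale differences of variance at most $|C|$. A sum of $k$ of them therefore has variance at most $k|C|$.

## 3. UPPER BOUNDS FOR THE GRADIENT

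The following bounds use classical arguments. Note that $|\partial_C\ell|\le\frac12\|\partial_CM\|_1$.

**3.1. PROPOSITION.—**

(a) *For the sequential equilibrium, proportional to $e^H$, the derivative in any weight has $\ell^1$ norm at most 1.*

(b) *For a pairwise machine and $|C|\le2$, one has $\|\partial_CM\|_1\le2$.*

(c) *If $\alpha\le1$, then $\|\partial_CM\|_1=O(N\sqrt{|C|\log N})$. For $|f|\le1$, the first $O(N^2\log(N/\epsilon))$ terms of (2.3) give its sum within $\epsilon$. For scores given by circuits, $\partial_C\ell$ can be estimated within $\epsilon$ in randomized time polynomial in the input size and $1/\epsilon$.*

(d) *For every machine, $\|\partial_CM\|_1=O(|C|2^N)$ and $\|\partial_C\partial_{C'}M\|_1=O(|C||C'|4^N)$.*

*Proof.—* (a) The logarithmic derivative is $x^C$ minus its mean.

(b) Detailed balance gives $M(x)\propto\prod_se^{w_{\{s\}}x_s}\cosh h_s(x)$ (see [P], [A, §4]). The logarithmic derivative of this product is $x_t\tanh h_s+x_s\tanh h_t$ for $C=\{s,t\}$, and $x_s+\tanh h_s$ for $C=\{s\}$. Its standard deviation is at most 2.

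(c) We use Dobrushin's coupling [D]. Reversing $x_t$ changes the law of $y_s$ by at most $\tanh\sum_{C\ni s,t}|w_C|$ in total variation. By concavity, the sum over $t\neq s$ is at most
$$N\tanh(1/N)\le\vartheta:=1-\frac1{5N^2}.$$
Two coupled chains thus disagree after $j$ steps with probability at most $N\vartheta^j$.

Since $u_C$ is centered, the $j$-th term of (2.3) has modulus at most $2N\sqrt{|C|}\,\vartheta^{j-1}$. The sum of the first $k$ terms has modulus at most $\sqrt{k|C|}$. This proves the first two assertions. The same coupling shows that the chain approaches stationarity in polynomial time, so the truncated series can be estimated by simulation.

(d) By the Markov chain tree theorem, $M(x)$ is a ratio of two sums of products of $2^N-1$ entries of $Q$. Differentiate, using $|\partial_C\log Q|\le2|C|$ and $|\partial_C\partial_{C'}\log Q|\le|C|$. ∎

## 4. THE GRADIENT FOR ONE TRIPLE CLIQUE

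Consider a pairwise machine which is *bipartite*, with sides $A$ and $B$. Write configurations as $(\xi,\eta)$, and let $\pi\propto e^H$. The dynamics draws each side from its conditional law under $\pi$, given the previous state of the other side. Hence $M=\pi_A\otimes\pi_B$. For a stationary transition $(X,Y)$, the pairs $(X_A,Y_B)$ and $(Y_A,X_B)$ are independent, each with law $\pi$.

The *additive fit* of a function $\Omega(\xi,\eta)$ is its orthogonal projection $\varphi(\xi)+\psi(\eta)$, in $L^2(\pi)$, on sums of this form. It is characterized by the *normal equations*
$$E[\Omega-\varphi-\psi\mid\xi]=E[\Omega-\varphi-\psi\mid\eta]=0.$$
The function $\varphi$ is unique up to a constant.

Add a clique $C=\{r,s,t\}$ of weight zero, with $r,s\in A$ and $t\in B$.

**4.1. LEMMA.—** *Assume $E\xi_r=0$, and put $\bar\xi_s=E\xi_s$. Let $\varphi+\psi$ be the additive fit of $\Omega=\xi_r(\xi_s-\bar\xi_s)\eta_t$. For every $f=f(\xi)$ with $|f|\le1$,*
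$$\big|\partial_CE_Mf+\operatorname{Cov}(f,\varphi)\big|\le1.$$

*Proof.—* Let $\rho=\partial_C\log M$, and let $\rho_A,\rho_B$ be its conditional means under $M$ given each side. Differentiating $M=MQ$ gives, for every $g$,
$$E_M[\rho g]=E\big[(\rho(X)+u_C(X,Y))\,g(Y)\big].$$
Take $g$ depending on $Y_B$ only, then on $Y_A$ only. The independence noted above yields, under $\pi$,
$$\rho_B=E\big[\rho_A+\xi_r\xi_s(\eta_t-E[\eta_t|\xi])\,\big|\,\eta\big],$$
$$\rho_A=E\big[\rho_B+\bar\xi_s\eta_t(\xi_r-E[\xi_r|\eta])\,\big|\,\xi\big].$$
These are the normal equations for
$$\varphi=-\rho_A+\xi_r\xi_sE[\eta_t|\xi],\qquad\psi=\rho_B-\bar\xi_s\eta_tE[\xi_r|\eta].$$
Finally $\partial_CE_Mf=\operatorname{Cov}(f,\rho_A)$ and $|\rho_A+\varphi|\le1$. ∎

Suppose that a group of permutations of the neurons preserves both sides, $H$ and $f$. The projection commutes with this group, so in Lemma 4.1 we may replace $\Omega$ by its average over the group.

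We shall also need a crude uniform bound.

**4.2. LEMMA.—** *Let $v=v(\xi)$ take $n$ values. Suppose that $\xi$ and $\eta$ are independent given $v$, and that $\Omega$ is a function of $(v,\eta)$. Then $\varphi$ is a function of $v$, and one can arrange that $|\varphi|,|\psi|\le(2n+1)\sup|\Omega|$.*

*Proof.—* The first assertion follows from $\varphi=E[\Omega-\psi|\xi]$.

Join each value of $v$ to each value of $\eta$ by a conductance $\pi(v,\eta)$. Let $i(v,\eta)$ be the unit electrical current from a value $v^+$ to a value $v^-$. By Ohm's law, $i/\pi$ is a function of $v$ plus a function of $\eta$. The normal equations and Kirchhoff's node law therefore give
$$\sum i\,\Omega=\sum i\,(\varphi+\psi)=\varphi(v^+)-\varphi(v^-).$$
The current flows down the voltage, so it is a mixture of simple paths. Each has at most $2n$ edges, whence $\sum|i|\le2n$. Normalize $\varphi$ to vanish at one point, and use $\psi=E[\Omega-\varphi|\eta]$. ∎

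## 5. TWO ALGEBRAIC MECHANISMS

From now on $m$ is a large integer. The letter $P$ denotes a fixed power of $m$, whose exponent may change from line to line.

**5.1. DEFINITION.—** A *mechanism* of size $m$ is a quadratic map $G:\mathbf R^D\to\mathbf R^{D-1}$, with $D=O(m)$ and coefficients bounded by $P$, which has the following properties.

(i) The quartic part of $|G(v)|^2$ is $\sum_{i\in I}v_i^4$, for some set $I$ of indices.

(ii) For some $\tau_0\ge1/P$, one has $|v|\le P$ and $\frac12\le|v_2+\mathrm iv_3|\le2$ on $\mathcal N=\{|G|<\tau_0\}$. Put $\theta=\arg(v_2+\mathrm iv_3)$. On $\mathcal N$, the Jacobian matrix of $(G,\theta)$ has an inverse of norm at most $P$, and the modulus of its determinant varies by a factor at most $P$.

(iii) The system $G=0$, $\theta=0$ has $L_0$ solutions, with $1\le L_0\le2^m$.

(iv) A change of sign $\sigma$ of certain coordinates preserves $|G|$, reverses $v_1$, and fixes $v_2$ and $v_3$.

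By (ii), $(G,\theta)$ is a proper local diffeomorphism from $\mathcal N$ to the product of a ball and a circle. It is thus a covering, with $L_0$ sheets.

A *track* is a connected component $\mathcal T$ of $\mathcal N$ with $\sigma\mathcal T=\mathcal T$. If it has $L$ sheets, inverting $(G,\theta)$ gives a diffeomorphism
$$\Xi:\{|g|<\tau_0\}\times(\mathbf R/2\pi L\mathbf Z)\longrightarrow\mathcal T.$$
The derivatives of $\Xi$ and $\Xi^{-1}$ are bounded by $P$. On a track, $\theta$ denotes this lifted angle. The *core* is the closed curve $\Xi(0,\cdot)$.

For a constant $\mu$ with $|\mu|\le3$, put
$$\omega=v_1(v_2-\mu)\,dv_3,\qquad\Phi(\theta)=\int_0^\theta\omega\quad\text{along the core}.\tag{5.2}$$
The symmetry $\sigma$ acts on the core by a translation of $\theta$, and reverses $\omega$. The integral around the core therefore vanishes, and $\Phi$ is well defined modulo $2\pi L$ in $\theta$.

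### 5.3. Reduction to the form (i)

Start from a real quadratic system with $O(m)$ monomials in all and bounded coefficients. Express each quadratic monomial through squares of linear forms, using $2xy=(x+y)^2-x^2-y^2$. For each square $l^2$, introduce two unknowns $a,s$ and the equations $a-l=0$, $a^2-s=0$, and replace $l^2$ by $s$. The resulting map $G$ satisfies (i).

On $\mathcal N$ one has $s=l^2+O(\tau_0(1+|l|))$. So the original equations hold up to $\tau_0$ plus the sum of these errors.

In the Jacobian, the block of the new equations and unknowns has determinant $\pm1$. Eliminating it leaves the original Jacobian, with an error $O(m\tau_0)$. Taking for $\tau_0$ a small enough power of $1/m$, it thus suffices to check (ii) for the original system at its approximate solutions.

### 5.4. The gear train

Take complex unknowns $z,y_1,\dots,y_m$ and the equations
$$|z|^2=1,\qquad y_m^2=z,\qquad y_i^2=y_{i+1}\quad(i<m).$$
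Put $y_1=v_1+\mathrm iv_4$ and $z=v_2+\mathrm iv_3$. Let $\sigma$ reverse $y_1$ and the auxiliary unknowns $a$ attached to it.

Square roots contract near 1, so downward induction shows that $z$ and all the $y_i$ have modulus $1+O(\tau_0)$ on $\mathcal N$.

The Jacobian is block bidiagonal. The block of $(|z|^2,\theta)$ has determinant 2. The other diagonal blocks are the multiplications by $2y_i$, and the off-diagonal blocks are $-1$. The inverse is therefore bounded, and the determinant has modulus $2\cdot4^m(1+O(m\tau_0))$.

This is a mechanism with a single track, and $L=L_0=2^m$. On the core, $y_1=e^{\mathrm i\theta/L}$, so that
$$\Phi(\theta)=\int_0^\theta\cos(u/L)(\cos u-\mu)\cos u\,du=\frac L2\sin(\theta/L)+O(1).\tag{5.5}$$

### 5.6. The mechanism of a reversible circuit

Let $\Pi$ be a circuit on $d$ bits made of $q\ge2$ gates, each a NOT with at most two controls. Assume that bit 1 is never a control and is the target of exactly one gate. Encode the values $0,1$ by the signs $+,-$. Put
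$$m=d+q,\qquad\kappa=m^{-10},\qquad\theta_j=\pi(2j-1)/q.$$
Take complex unknowns $z$, $b_j$, $c_j$ $(j\le q)$ and $y_i$ $(i\le d)$. With $\zeta_j=e^{-\mathrm i\theta_j}z$, impose
$$|z|^2=1,\qquad\big(1-(1-\kappa)\zeta_j\big)b_j=1-\kappa-\zeta_j,$$
$$c_j=\prod_{i\text{ control of }j}\frac{1-y_i}2,\qquad y_i^2=1+\sum_{j\text{ with target }i}c_j(b_j-1).$$
Define $v_1,v_2,v_3$ and $\sigma$ as in 5.4.

**5.7. LEMMA.—** *This system gives a mechanism with $L_0=2^d$. When $\theta$ is within $\pi/(2q)$ of $2\pi\mathbf Z$, every $y_i$ is $\pm1+O(m^{-8})$, and these signs label the sheets. One turn of $\theta$ applies $\Pi$ to the label.*

*During a turn in which bit 1 keeps the sign $e$, the function $\Phi$ increases by $\pi e+O(m^{-8})$. During any turn it varies by $O(1)$.*

*Proof.—* For $|z|=1$, the Möbius function $b_j$ has modulus 1 and winds once around the origin. Moreover
$$b_j-1=-\frac{\kappa(1+\zeta_j)}{1-(1-\kappa)\zeta_j}.$$
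This is $O(\kappa m)$ at angular distance at least $\pi/(2q)$ from $\theta_j$. On $\mathcal N$ we have $|z|=1+O(\tau_0)$, and $b_j$ is within $O(\tau_0/\kappa^2)$ of its exact value at $e^{\mathrm i\theta}$.

Work on the arc $|\theta-\theta_j|\le\pi/q$, and put $\bar y=\max_i|y_i|$. In the equations for the $y_i$, the gates other than $j$ and the errors of 5.3 contribute $O(\kappa m^2(1+\bar y^2))$. The controls of gate $j$ differ from its target, so $c_j=O(1+\kappa m^2\bar y^2)$. Hence $\bar y^2=O(1+\kappa m^2\bar y^2)$, which forces $\bar y=O(1)$.

It follows that, up to errors $O(m^{-8})$:

- every $y_i$ other than the target is $\pm1$;
- $c_j$ is 0 or 1, according to the controls;
- the square of the target is 1 or $b_j$, accordingly.

In particular $|y_i|=1+O(m^{-8})$ for all $i$.

The Jacobian is block triangular in the order $z$, $b$, $(c,y)$. The $b$-block consists of the multiplications by $1-(1-\kappa)\zeta_j$. Each of these numbers has modulus at least $\kappa/2$. Their product is $1+(1-\kappa)^qz^q$, of modulus between $\kappa/2$ and 2.

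The last block is complex linear. Eliminating $c$ leaves $2\operatorname{diag}(y)$, plus at most two bounded off-diagonal entries in the target row, plus a matrix of norm $O(m^{-8})$. This matrix has a bounded inverse, and its complex determinant has modulus $2^d(1+O(m^{-7}))$. This proves (ii). Property (iv) holds because $y_1$ occurs only through its square.

Near $\theta=0$, all the $b_j$ are $1+O(\kappa m)$. Apply the contraction principle to $y_i=\pm(1+\sum c_j(b_j-1))^{1/2}$. It gives exactly one solution near each sign vector, which proves (iii) and labels the sheets.

While the core crosses the $j$-th arc, the argument of $b_j$ changes by $2\pi+o(1)$. So the target changes sign exactly when $c_j$ is near 1, and the other signs stay fixed. This is the action of gate $j$. The assertions on $\Phi$ follow from $\int_0^{2\pi}(\cos u-\mu)\cos u\,du=\pi$. ∎

## 6. REALIZATION OF A MECHANISM BY A PAIRWISE MACHINE

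Fix a mechanism. We choose two powers of $m$ with large integer exponents: first $1/\tau$, with $4\tau<\tau_0$, and then $\nu$. Put $\beta=m^3/\tau^2$.

The order of these choices matters. *The powers $P$ depend on neither choice.* The letter $\Lambda$ denotes a power of $m$ which may depend on the choice of $\tau$, but not on that of $\nu$.

Call a quantity *negligible* if it is $O(e^{-cm^2})$ for some $c>0$. It stays negligible after multiplication by $e^{O(m\log m)}$.

Put $\gamma_i=\beta$ for $i\in I$. For $i\notin I$, take $\gamma_i=1/P$, small enough that $\sum_{i\notin I}\gamma_iv_i^4\le1$ on $\mathcal N$. Write
$$F=\beta|G|^2+\sum_{i\notin I}\gamma_iv_i^4=\sum_i\gamma_iv_i^4-F_3-F_2-F_1+F(0),$$
where $F_j$ is homogeneous of degree $j$ and invariant under $\sigma$. By polarization, $F_3=\sum_jl_j^3$ for at most $P$ linear forms $l_j$ with coefficients bounded by $\Lambda$. Averaging this identity with its image under $\sigma$, we may assume that $\sigma$ permutes the $l_j$.

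### 6.1. The machine

Side $A$ has one *population* for each coordinate $i$, with $n_i=\lceil\nu^2/(6\gamma_i)\rceil$ neurons. Put $\varepsilon_i=\sqrt{\nu/n_i}$, and write the mean state of population $i$ as $\varepsilon_iv_i$. The vector $v$ ranges over a grid with $e^{O(m\log m)}$ points and mesh at most $\Lambda\nu^{-3/2}$.

Write $\log\cosh(t-1)=a_0+a_1t+a_2t^2+a_3t^3+O(t^4)$, where $a_3>0$. Put $n'=\lceil\nu^{9/5}\rceil$, and define $\delta$ by $a_3n'\delta^3=1$, so that $\delta$ has order $\nu^{-3/5}$. Define a positive symmetric matrix $K$ by
$$\tfrac\nu2\big(|Kv|^2-|v|^2\big)=F_2(v)-a_2n'\delta^2\sum_jl_j(v)^2.$$
Then $\|K-\mathrm{Id}\|\le\Lambda\nu^{-2/5}$, and $K$ commutes with $\sigma$.

Side $B$ has two kinds of populations.

- For each $i$, a *mirror* population has $n_i$ neurons, each with local field $\varepsilon_i(Kv)_i$.
- For each $j$, an *auxiliary* population has $n'$ neurons, each with local field $-1+\delta l_j(v)$.

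These fields are affine in $\xi$. They determine the pair weights and the biases of $B$. The biases of $A$ are chosen to contribute $F_1-a_1n'\delta\sum_jl_j$ to $H$.

It is convenient to make $v$ continuous. From now on $[v]$ denotes the grid variable, and $v$ is an independent uniform point of the grid cell centered at $[v]$. Define $v'=v'(\eta)$ by requiring that mirror $i$ have mean state $\varepsilon_i(Kv')_i$.

**6.2. PROPOSITION.—** *If the exponent of $\nu$ is large enough, the following hold, probabilities being taken under $\pi$.*

(a) *The machine has $N\le\Lambda\nu^2$ neurons, biases in $[-1,1]$, and $\alpha\le1+N^{-1/10}$. The law of $v$ is invariant under $\sigma$.*

(b) *On $\mathcal N$, the density of $v$ is proportional to $e^{-\beta|G|^2}$, up to a factor between two absolute positive constants.*

(c) *The event $\mathcal E=\{|G(v)|\le\tau,\ |v'-v|\le m^2\nu^{-1/2}\}$ fails with negligible probability.*

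(d) *If $v,\tilde v\in\mathcal N$ and $|v-\tilde v|\le\nu^{-1/2}$, the conditional laws of $\eta$ given $v$ and given $\tilde v$ have $\chi^2$ divergence $O(1)$.*

*Proof.—* (a) The weight between a neuron of mirror $i$ and a neuron of population $j$ is $K_{ij}/\sqrt{n_in_j}$. At any neuron, the moduli of these weights sum to at most $1+\Lambda\nu^{-2/5}$.

Each auxiliary weight has modulus at most $\Lambda\delta\nu^{-3/2}$. These sum to at most $\Lambda\nu^{-3/10}$ at a neuron of $A$, and to at most $\Lambda\nu^{-1/10}$ at an auxiliary neuron. The biases of $A$ are at most $\Lambda\nu^{-3/10}$ in modulus. Hence
$$\alpha\le1+\Lambda\nu^{-3/10}\le1+N^{-1/10}.$$
Finally, $H$ is preserved if we apply $\sigma$ to the populations of $A$ and to their mirrors, and permute the auxiliary populations accordingly.

(b) Sum over $\eta$. Up to a constant, the log-probability of a grid point $v$ is the bias term plus
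$$\sum_i\log\left[2^{-n_i}\binom{n_i}{n_i(1+\varepsilon_iv_i)/2}\right]+\sum_in_i\log\cosh\big(\varepsilon_i(Kv)_i\big)+n'\sum_j\log\cosh(\delta l_j-1).$$
On any ball of radius $\Lambda$, apply Stirling's and Taylor's formulas. Up to constants and an error $O(\Lambda\nu^{-2/5})$, the three sums are respectively
$$-\tfrac\nu2|v|^2-\tfrac12\sum_i\gamma_iv_i^4,\qquad\tfrac\nu2|Kv|^2-\tfrac12\sum_i\gamma_iv_i^4,\qquad\sum_j\big(a_1n'\delta l_j+a_2n'\delta^2l_j^2+l_j^3\big).$$
By the choice of $K$ and of the biases, we get on such a ball
$$\log\pi(v)=c_0-F(v)+o(1)\tag{6.3}$$
for a constant $c_0$.

For arbitrary $v$, we use three global bounds. A binomial probability with mean state $u$ is at most $\exp(-n(u^2/2+u^4/12))$. One has $\log\cosh t\le t^2/2$. The third derivative of $\log\cosh$ is bounded. They give
$$\log\pi(v)\le c_0-\tfrac13\sum_i\gamma_iv_i^4+\Lambda(1+|v|^3),$$
where the Stirling prefactors, which contribute $O(m\log m)$, are absorbed in $\Lambda$.

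Choose a ball of radius $\Lambda$, containing $\mathcal N$ with room to spare, outside which this bound is at most $c_0-m^3$. Use (6.3) inside it. There $F$ varies by $o(1)$ on each cell. Since $0\le F-\beta|G|^2\le1$ on $\mathcal N$, this proves (b).

(c) A grid point next to a zero of $G$ has $F\le2$, so $c_0\le3$. Every cell meeting $\{|G|>\tau\}$ therefore has probability $O(e^{-m^3})$. The total probability of these cells is negligible.

Given $v\in\mathcal N$, the mean state of mirror $i$ has expectation $\varepsilon_i(K[v])_i+O(P\varepsilon_i^3)$. By Hoeffding's inequality, it deviates from this expectation by more than $m/\sqrt{n_i}=\varepsilon_im\nu^{-1/2}$ with probability at most $2e^{-m^2/2}$. Since $D=O(m)$, this proves (c).

(d) Both laws are products, with local fields bounded by 3. Hence $\log(1+\chi^2)$ is at most a constant times the sum of the squared differences of the fields. That sum is at most $2\nu\,|[v]-[\tilde v]|^2=O(1)$. ∎

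## 7. THE GRADIENT AS A LINE INTEGRAL

Add to this machine a clique $C$ of weight zero, made of one neuron from each of population 1, population 2 and mirror 3. Put $\varepsilon=\varepsilon_1\varepsilon_2\varepsilon_3$. In (5.2) take $\mu=E([v]_2)$; by 6.2(c), $|\mu|\le3$.

Let $\mathcal T$ be a track with $L$ sheets, and put $p=L/L_0\ge2^{-m}$.

**7.1. THEOREM.—** *Let $f$ be a function of $[v]$ with $|f|\le1$. Assume that $f$ is odd under $\sigma$ and vanishes when $v\in\mathcal N-\mathcal T$. Then*
$$\Big|\partial_CE_Mf-\varepsilon\,E\big[f\,\Phi(\theta);\,v\in\mathcal T\big]\Big|\le\varepsilon Pp\,(\tau L+1)\sup_{\mathcal T}|f|+2.$$

By symmetry $Ef=E[f;\,v\in\mathcal T]=0$, so a constant may be added to $\Phi$.

*Proof.—* By symmetry, the neurons of population 1 have mean zero, so Lemma 4.1 applies. Averaging over permutations within populations replaces $\Omega$ by $\varepsilon\Omega_1$, where
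$$\Omega_1=[v]_1([v]_2-\mu)(Kv')_3.$$
Let $\varphi+\psi$ be the additive fit of $\Omega_1$. Then
$$\big|\partial_CE_Mf+\varepsilon E[f\varphi]\big|\le1.\tag{7.2}$$
By Lemma 4.2 we may assume $|\varphi|,|\psi|\le e^{O(m\log m)}$. All functions below obey such a bound, so events of negligible probability make negligible contributions.

*Step 1: an approximate fit.* Extend $\Phi$ to $\mathcal T$ as follows. At $v=\Xi(g,\theta)$, add to $\Phi(\theta)$ the integral of $\omega$ along $u\mapsto\Xi(ug,\theta)$, $0\le u\le1$. Call the result $\widetilde\Phi(v)$.

By the homotopy formula, $\omega-d\widetilde\Phi$ is obtained by integrating $d\omega$ along this path, contracted with its velocity. The velocity has norm at most $P|g|$. Hence
$$|\widetilde\Phi(v)-\Phi(\theta)|\le P|g|,\qquad|d\widetilde\Phi-\omega|\le P|g|.$$
Define
$$\varphi_0=v_1(v_2-\mu)(Kv)_3-\widetilde\Phi(v),\qquad\psi_0=\widetilde\Phi(v'),$$
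with the value zero when $v$, respectively $v'$, lies outside $\mathcal T$. Put $\Delta=\Omega_1-\varphi_0-\psi_0$.

On $\mathcal E$, the segment from $v$ to $v'$ lies in $\{|G|\le2\tau\}$. So $v\in\mathcal T$ if and only if $v'\in\mathcal T$. In that case, integrating $d\widetilde\Phi$ along the segment gives
$$|\Delta|\le P\big(\tau+\|K-\mathrm{Id}\|+|v'-v|\big)|v'-v|+\Lambda\nu^{-3/2}\le P\tau\nu^{-1/2}.\tag{7.3}$$

*Step 2: the error has small energy on the track.* Let $\mathbf P$ be the law of $(g,\theta)$, where $g$ is Gaussian with density proportional to $e^{-\beta|g|^2}$, and $\theta$ is independent and uniform on $\mathbf R/2\pi L\mathbf Z$. The probability $\mathbf P(|g|>\tau)\le2^{D/2}e^{-m^3/2}$ is negligible.

By 6.2(b), 6.2(c) and the determinant bound in 5.1(ii), a change of variables gives:

**(7.4)** *On $\mathcal T$, the law of $v$ is within a factor $P$ of $p$ times the image of $\mathbf P$ under $\Xi$.*

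Put $W=\varphi-\varphi_0$ and $W'=\psi-\psi_0$, so that $\Omega_1-\varphi-\psi=\Delta-W-W'$. By the normal equations, this function is orthogonal to
$$1_{\mathcal T}(v)W+1_{\mathcal T}(v')W'.$$
On $\mathcal E$, the latter equals $1_{\mathcal T}(v)(W+W')$. Thus, up to a negligible term,
$$E\big[(W+W')^2;\,\mathcal E,\,v\in\mathcal T\big]=E\big[\Delta(W+W');\,\mathcal E,\,v\in\mathcal T\big].$$
Put $V(v)=E[(W+W')^2\mid v]$. Using $2ab\le a^2+b^2$, (7.3) and (7.4), we obtain
$$\mathbf E\big[V(\Xi(g,\theta));\,|g|<\tau_0\big]\le P\tau^2/\nu.\tag{7.5}$$

*Step 3: the error is close to a constant.* Put $\widehat W(v)=-E[W'\mid v]$. Then
$$V=(W-\widehat W)^2+\operatorname{Var}(W'\mid v).$$
By 6.2(d) and the Cauchy–Schwarz inequality, for $v,\tilde v\in\mathcal T$,
$$|\widehat W(v)-\widehat W(\tilde v)|^2=O(V(v))\qquad\text{if }|v-\tilde v|\le\nu^{-1/2}.\tag{7.6}$$

Take independent samples $(g_0,\theta_0)$ and $(g_1,\theta_1)$ of $\mathbf P$, with $\theta_1$ represented in $[0,2\pi L)$. For each $u\in[0,1]$, the point
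$$\Big(g_0\cos\frac{\pi u}2+g_1\sin\frac{\pi u}2,\ \theta_0+u\theta_1\Big)$$
has law $\mathbf P$. The points at $u=0$ and $u=1$ are independent.

On the event $\mathcal F=\{|g_0|,|g_1|\le\tau\}$, the image $Z_u$ of this point under $\Xi$ is defined and has speed at most $PL$. Cut $[0,1]$ into $\lceil PL\sqrt\nu\rceil$ equal intervals. Apply (7.6) on each interval, and $(W-\widehat W)^2\le V$ at the two ends. Minkowski's inequality and (7.5) give
$$\mathbf E\big[(W(Z_1)-W(Z_0))^2;\,\mathcal F\big]\le PL^2\nu\cdot\tau^2/\nu=P\tau^2L^2.$$
Fix a value of $Z_0$ for which the conditional bound holds within a factor 2, and put $W_*=W(Z_0)$. By (7.4),
$$E\big[|W-W_*|;\,v\in\mathcal T\big]\le Pp\tau L.$$

*Step 4: conclusion.* Up to a negligible term,
$$E[f\varphi]=E\big[f(\varphi_0+W-W_*);\,v\in\mathcal T\big].$$
On $\mathcal T$ we have $\varphi_0=-\Phi(\theta)+O(P)$. Substitute in (7.2). ∎

## 8. SIZE AND COMPLEXITY OF THE GRADIENT

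**8.1. THEOREM.—** *There is a constant $c\in(0,1)$ with the following property. For infinitely many $N$, there are a pairwise machine with $N$ neurons and $\alpha\le1+N^{-1/10}$, a triple clique $C$ of weight zero, and a neuron $o$, such that $\ell=M(x_o=+1)$ satisfies*
$$\partial_C\ell\ge\exp(N^c).$$

Here $o$ is the only response unit, the desired response is $-1$, and the loss is the 0–1 loss [A, (7.16)].

*Proof.—* Realize the gear train 5.4, for which $p=1$ and $L=2^m$. Let $f=\varepsilon_4[v]_4$ be the mean state of population 4. It is odd, and $\sup_{\mathcal T}|f|=O(\varepsilon_4)$.

When $|G(v)|\le\tau$, we have $[v]_4=\sin(\theta/L)+O(P\tau)$. By (7.4), $E[\sin^2(\theta/L);\,v\in\mathcal T]\ge1/P$. Formula (5.5) and Theorem 7.1 now give
$$\partial_CE_Mf\ge\varepsilon\varepsilon_4\big(L/P-P\tau L-P\big)-2.$$
The powers $P$ do not depend on $\tau$, so we may choose $\tau$ to make the second term at most half of the first. Then $\partial_CE_Mf\ge2^m/m^{O(1)}$, while $N\le m^{O(1)}$.

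The neurons of population 4 remain exchangeable when $w_C$ varies. For any one of them, $\ell=(1+E_Mf)/2$. ∎

**8.2. THEOREM.—** *The following problem is PSPACE-complete. The input is a pairwise machine with rational weights and $\alpha\le1+N^{-1/10}$, a triple clique $C$ of weight zero, and a circuit computing a score with values in $\{0,\frac12,1\}$. It is promised that $|\partial_C\ell|\ge1$. One must decide the sign of $\partial_C\ell$.*

*Proof.—* The entries of $Q$ are at least $e^{-O(N)}$. Hence $e^{O(N)}$ steps approximate $M$, and $e^{O(N)}$ terms approximate (2.3), to the required precision. The corresponding powers of $Q$ can be evaluated entrywise in polynomial space, by repeated squaring. So the problem is in PSPACE.

For hardness we use [E, Theorem 3 and Observation 9]. Computing the iterate $\Gamma^n(x^\circ)$, for a reversible circuit $\Gamma$, an input $x^\circ$ and an integer $n$ in binary, is complete for $\mathrm{FP}^{\mathrm{PSPACE}}$ under many-one reductions. In particular, it is PSPACE-hard to decide whether a given Boolean circuit accepts $\Gamma^n(x^\circ)$.

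*The circuit.* Let $L\ge1000n$ be a power of 2. We build a circuit $\Pi$ acting on bit 1, a counter $t$ modulo $L/2$, a register for $\Gamma$, and work bits initially zero. Write $\bar t$ for $t$ modulo $L/4$. One application of $\Pi$ does the following, and then increments $t$.

- If $\bar t<n$, it applies $\Gamma$ to the register.
- If $t=n$ and the register is accepted, or if $t=L/4+n$ and the register is rejected, it reverses bit 1.
- If $n<\bar t\le2n$, it applies $\Gamma^{-1}$.

Each condition is computed in work bits and erased after use. Thus bit 1 is the target of one gate and is never a control.

The tests involve the high bits of $\bar t$ only through their vanishing. This test and the increment are made of NOT gates with many controls. Each such gate reduces to polynomially many gates with two controls, using one spare bit [Ba, §7]. So $\Pi$ has $\log_2L+d_0$ bits, where $d_0$ is polynomial in the input size and independent of $L$.

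Choose $\log_2L$ polynomial in the input size, and larger than both that size and $2d_0$. The size $m$ of the mechanism 5.6 is then polynomial in $\log L$.

Start from $t=0$, register $x^\circ$ and zero work bits. After $L/2$ applications, bit 1 has been reversed exactly once and everything else is restored. By Lemma 5.7, this cycle is a track with $L$ sheets, and $pL=2^{-d_0}L\ge\sqrt L$.

Let $e$ be the sign of bit 1, and $j$ the number of turns since it was last reversed. Lemma 5.7 gives, after adding a constant to $\Phi$,
$$\Phi=\pi e\,(j-L/4)+o(L).$$

*The score.* Put $f=\operatorname{sign}[v]_1$ if all the following hold, and $f=0$ otherwise:

- $[v]_2>0$ and $|[v]_3|\le1/q$;
- the signs of the grid coordinates $\operatorname{Re}y_i$ describe a state with register $x^\circ$ and zero work bits;
- the counter of this state satisfies $L/16\le t\le3L/16$.

These tests are integer comparisons on population sums. The function $f$ is odd. It vanishes on $\mathcal N-\mathcal T$ by Lemma 5.7, since the states described lie on our cycle. By (7.4), the event $\{f\ne0,\ v\in\mathcal T\}$ has probability at least $p/P$.

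On this event, $j=t-n+O(1)$ if the answer is yes, and $j=t+L/4-n+O(1)$ if it is no. So $f\Phi\le-L/10$ in the first case and $f\Phi\ge L/10$ in the second.

For $\tau$ a small enough power of $1/m$, Theorem 7.1 shows that $\partial_CE_Mf$ has the corresponding sign. Its modulus is at least $\varepsilon\sqrt L/P-2$, which exceeds 4 for large inputs. Take $\lambda=(1+f)/2$, with $A$ as the set of response units and any configuration with $f=-1$ as the desired response.

*Rational weights.* The weights of §6 can be computed to polynomially many digits in polynomial time. Replace each by a rational number of no larger modulus, within $8^{-N}$. This does not increase $\alpha$. By 3.1(d), it changes $\partial_C\ell$ by $o(1)$. ∎

### 8.3. Two consequences

The equilibrium of a pairwise machine has explicit weights, so it can be sampled approximately with an NP oracle [J.V.V.]. Hence no polynomial-time algorithm solves the problem of Theorem 8.2, *even with free equilibrium samples*, unless $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}$.

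The theorem also explains the absence of an explicit formula for $M$ in [A]. Suppose that, for machines with one triple clique, the ratios $M(x)/M(x')$ could be computed in time polynomial in the input size and the number of digits required. A #P oracle would then give $\ell$ to polynomially many digits. By 3.1(d), a finite difference would give $\partial_C\ell$. This would imply $\mathrm{PSPACE}=\mathrm P^{\#\mathrm P}$.

## 9. LOWER BOUNDS FOR SYNCHRONOUS LEARNING RULES

**9.1. THEOREM.—** *Consider the machine and the clique of Theorem 8.1, with $N$ large.*

(a) *Let $\lambda$ be the score of that theorem. Let $\Psi$ be any square integrable statistic of the stationary trajectory, with arbitrary delays and no locality constraint. If $\operatorname{Cov}(\lambda(Y^0),\Psi)\ge\frac12\partial_C\ell$, then*
$$\operatorname{Var}\Psi\ge\exp(2N^c).$$
*In particular, the series (2.3) needs at least $\frac13\exp(2N^c)$ delays to reach half of its sum.*

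(b) *Let all neurons be response units. Consider a randomized algorithm which knows the weights and has unlimited computing time, but has access to the score only through evaluations. Suppose that it finds the sign of $\partial_C\ell$ with probability at least $2/3$, for every 0–1 score with $|\partial_C\ell|\ge1$. Then it makes at least $\frac17\exp(N^c)$ evaluations in the worst case.*

*Proof.—* (a) The score has standard deviation at most $\frac12$, so the first assertion is the Cauchy–Schwarz inequality. The statistic of (2.3) with $k$ delays has variance at most $3k$.

(b) Put $\Sigma=\|\partial_CM\|_1\ge2\exp(N^c)$ and $n=\lfloor\frac12\exp(N^c)\rfloor$. The local fields are bounded, so all entries of $Q$ are at most $e^{-c'N}$ for some $c'>0$. From $\partial_CM=(\partial_CM)Q+M\partial_CQ$ and $|\partial_CQ|\le6Q$, we get for every $x$
$$|\partial_CM(x)|\le(\Sigma+6)e^{-c'N}\le\frac\Sigma{8n}.$$

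The positive and negative parts of $\partial_CM$ each have mass $\Sigma/2$. Set aside one configuration as the desired response. In each part we can then select greedily $n$ disjoint sets, each of mass between $\Sigma/(4n)$ and $3\Sigma/(8n)$. The indicators of these $2n$ sets are scores with $|\partial_C\ell|\ge1$, half of them of each sign.

Choose one of these scores uniformly, and fix the random choices of an algorithm making at most $k$ evaluations. The run in which all evaluations return zero meets at most $k$ of the sets. For all the other sets, the algorithm returns one and the same sign. Its success probability is therefore at most $\frac12+\frac k{2n}$, whence $k\ge n/3$. ∎

### 9.2. Sharpness and scope

In the model of 9.1(b), sampling from the normalized measure $|\partial_CM|$ estimates the gradient within $\epsilon$ using $O(1+\|\partial_CM\|_1^2/\epsilon^2)$ evaluations. By Proposition 3.1, this number is independent of $N$ for sequential machines and for the pair weights of pairwise synchronous machines, at every temperature. It is polynomial for all cliques when $\alpha\le1$.

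Thus both limits are exact. Cardinal three cannot be lowered to two in our examples, and the constant 1 in Proposition 3.1(c) cannot be replaced by any larger constant.

We have not optimized the exponent $c$, which cannot exceed 1 by 3.1(d). Our construction does not decide the corresponding threshold for networks of a fixed bounded degree.
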